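# Subdata Selection for All Candidate Linear Models: Attainable D-Efficiencies and a Four-Thirds Law for the Subdata Size

Claude

*Autonomous unpublished manuscript*

**Abstract** When a linear model is to be selected from a candidate pool, the subdata set must be chosen before the true model is known. We study how well $r$ rows of an arbitrary model matrix with $p$ linearly independent columns, chosen without the responses, can serve all candidates under the D-criterion. First, for $r>3p/2$, an exchange algorithm guarantees a D-efficiency for every submodel, and these guarantees cannot be improved in the worst case beyond a factor $1+O(p/r)$. For any pool, the best common guarantee is $e^{-\mathrm{Cap}}$ up to this factor, where $\mathrm{Cap}$ is a channel capacity determined by the pool. Second, every approximate design can be rounded to a subdata set with a relative loss of order at most $\min\{(p/r)^{3/4},p^{3/2}/r\}$, up to a logarithmic factor in $p$, in all $2^p-1$ submodels simultaneously. This order cannot be improved when $p$ and $r/p$ exceed absolute constants. Thus, for large $p$ and a small loss $\epsilon\ge p^{-3/2}$, the worst-case subdata size is $p/\epsilon^{4/3}$ up to a logarithmic factor. This lies between the known sizes $p/\epsilon$ for one model and $p/\epsilon^2$ for spectral approximation.

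**Keywords** Channel capacity · D-efficiency · Discrepancy · Leverage scores · Measurement constraints · Model uncertainty

**Mathematics Subject Classification** 62K05 · 62J05

## 1 Introduction

When a data set is very large, or its responses are expensive to measure, the analysis is often based on a small part of it. For a given linear model, optimal design theory indicates which part to take (Wang et al., 2019; Yang et al., 2026). In practice, however, the model is usually selected afterwards from a pool of candidates.

Yu and Wang (2022) studied subdata selection in this situation. An entropy argument led them to maximize the determinant of the information matrix of the *true* model. Since that model is unknown, they bounded the information matrix of every candidate from above using the leverage scores of the widest model, and selected the rows with the largest scores. Together with the proof of their Lemma 1, this gives an efficiency of at least $1/(pT)$, where $p$ is the number of covariates and $T$ is their threshold on a condition number. They treated $p$ as fixed and left open how to select the subdata, and how to determine its size, when $p$ grows.

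Their criterion raises two questions.

The first is how closely one subdata set can approach the set that would be chosen if the true model were known. Designs for a class of models go back to Läuter (1974), and explicit solutions exist for particular regressions such as polynomials (Dette, 1990). On a general design space, the Kiefer–Wolfowitz theorem implies that the D-optimal approximate design of the widest model has efficiency at least $s/p$ in a submodel of size $s$. See Atwood (1969) for bounds of this kind. This bound does not use the structure of the pool.

The second is how large the subdata size $r$ must be before an approximate design, which gives fractional weights to the rows, can be replaced by actual rows with a loss of at most $\epsilon$ in *every* candidate. For one model, the order $p/\epsilon$ suffices and is best possible (Singh and Xie, 2020; Madan et al., 2019; Nikolov et al., 2022; Lau and Zhou, 2022). For all submodels at once, the guarantees known to us come from the Loewner ordering. The spectral rounding of Allen-Zhu et al. (2021) uses $r$ of order $p/\epsilon^2$, and rounding a design with at most $p(p+1)/2+1$ support points uses order $p^2/\epsilon$ (Pukelsheim and Rieder, 1992).

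This article answers both questions in the worst case over model matrices of full column rank.

- For $r>3p/2$, we determine which efficiencies can be guaranteed simultaneously, up to a factor $1+O(p/r)$. For $p$ nested models and large $r/p$, for example, the best common guarantee is about $e/\log p$ rather than $1/p$.
- We show that the size needed for rounding in all models with at most $s$ covariates is of order $(p/\epsilon)\min\{\sqrt s,\epsilon^{-1/3}\}$, up to a factor $\log(2p)$, for large $s$ and small $\epsilon$. The rounding procedure never enumerates the models.

Section 2 fixes the notation. Section 3 presents the selection algorithm and its optimality, and Section 4 treats the subdata size. Section 5 works out examples, and Section 6 concludes. The proofs of the theorems are in the Appendix.

## 2 Preliminaries

Let $y_i=x_i^{\mathrm T}\beta+\varepsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors. We assume that $X=(x_1,\dots,x_n)^{\mathrm T}\in\mathbb R^{n\times p}$ has rank $p$ and that $p\le r\le n$. Write $[k]=\{1,\dots,k\}$ and $L=\log(2p)$. A model is a nonempty set $S\subseteq[p]$ of columns, and a pool $\mathcal M$ is a nonempty collection of models.

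Fix a positive semidefinite matrix $\Lambda$. For $w\in[0,1]^n$, let
$$M(w)=\Lambda+\sum_{i=1}^n w_ix_ix_i^{\mathrm T}.$$
We call $w$ an approximate design if $\sum_iw_i\le r$. If $w$ is the indicator of a subdata set $\Gamma\subseteq[n]$, we write $M(\Gamma)$. No row may be selected twice.

Let $M_S$ be the principal submatrix of $M$ indexed by $S$, and let $\phi_S(M)=(\det M_S)^{1/|S|}$. With $\Lambda=\sigma^2\sigma_f^{-2}I_p$, the determinant $\det M(\Gamma)_S$ is criterion (6) of Yu and Wang (2022) for the true model $S$ and prior variance $\sigma_f^2$. The choice $\Lambda=0$ gives the ordinary D-criterion.

The D-efficiency in model $S$ is
$$\operatorname{eff}_S(w)=\frac{\phi_S(M(w))}{\max_{|A|=r}\phi_S(M(A))}.$$
The denominator is the value reached by an oracle who knows $S$.

Throughout, $\preceq$ is the Loewner ordering, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $Q^+$ is the Moore–Penrose inverse.

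## 3 Motivation and Methodology

Suppose first that $\Lambda=0$ and that each row measures a single covariate, so the rows are copies of the coordinate vectors. If a fraction $q_j$ of the subdata is spent on covariate $j$, then, apart from integer effects, the efficiency in model $S$ is
$$G_S(q)=|S|\Big(\prod_{j\in S}q_j\Big)^{1/|S|}.$$
We will show that every other data set does essentially at least as well, for every probability vector $q$ and in all models at once.

The idea is to sort the covariates by $q$ and optimize a weighted sum of the D-criteria of the resulting $p$ nested models. These $p$ models turn out to control all the others. We use an exchange method in the tradition of Fedorov (1972), whose single-model version was analyzed by Madan et al. (2019).

**Algorithm 1: Nested Leverage Exchange**

**Input:** $X$, $\Lambda$, a size $r>3p/2$, and a probability vector $q$. Relabel the columns so that $q_1\ge\dots\ge q_p$.

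**Initialization:** Set $a_j=(r-3p/2)q_j+1/2$ for $j\le p$, $a_{p+1}=0$, and $c_k=a_k-a_{k+1}$. Take any $\Gamma$ of size $r$ with $M(\Gamma)$ nonsingular.

1. For all $i$ and $k$, compute $h_{ik}=x_{i,[k]}^{\mathrm T}\{M(\Gamma)_{[k]}\}^{-1}x_{i,[k]}$, where $x_{i,[k]}$ consists of the first $k$ entries of $x_i$.
2. Set $g_i=\sum_kc_k\log(1+h_{ik})$ for $i\notin\Gamma$, and $\ell_i=-\sum_kc_k\log(1-h_{ik})$ for $i\in\Gamma$. Here $\ell_i=\infty$ if $h_{ip}=1$.
3. If $\max_{i\notin\Gamma}g_i>\min_{i\in\Gamma}\ell_i$, exchange the two rows attaining these values and return to Step 1. Otherwise output $\Gamma$.

One Cholesky decomposition gives all the $h_{ik}$, so each iteration takes $O(np^2)$ time.

**Theorem 1** *Let $r>3p/2$. Algorithm 1 terminates, and its output satisfies*
$$\operatorname{eff}_S(\Gamma)\ge\Big(1-\frac{3p}{2r}\Big)G_S(q)\qquad\text{for every model }S. \tag{1}$$
*Moreover, for every $S$ and every subdata set $A$ of size $r$,*
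$$M(\Gamma)_S\succeq\Big(1-\frac{3p}{2r}\Big)\Big(\min_{j\in S}q_j\Big)M(A)_S. \tag{2}$$

Inequality (2) bears directly on discrimination. Take $\Lambda=0$ and apply it to the union $S$ of the true model and a rival. The lack-of-fit noncentrality parameter of the rival is a minimum of quadratic forms in $M(\Gamma)_S$. It is therefore at least the stated fraction of its largest possible value over subdata sets of size $r$.

The next theorem shows that (1) cannot be improved in general, even for normal covariates.

**Theorem 2** *Let $\Lambda=0$ and $r>p$. For a subdata set $\Gamma$ of size $r$, put $q_j=M(\Gamma)_{jj}/\operatorname{tr}M(\Gamma)$.*

*(a) If the full data consist of $r$ copies of each coordinate vector, then $\operatorname{eff}_S(\Gamma)\le G_S(q)/(1-p/r)$ for all $\Gamma$ and $S$.*

*(b) If the rows are independent $N(0,I_p)$ vectors, and $n\to\infty$ with $p$ and $r$ fixed, the same bound holds up to a factor $1+o_P(1)$, uniformly in $\Gamma$ and $S$.*

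Let $U_S$ be the uniform distribution on $S$. Then $\log G_S(q)=-\mathrm{KL}(U_S\|q)$, where KL is the Kullback–Leibler divergence. Define
$$\mathrm{Cap}(\mathcal M)=\min_q\max_{S\in\mathcal M}\mathrm{KL}(U_S\|q).$$
By the redundancy–capacity theorem (Cover and Thomas, 2006, Section 13.1), this is the capacity of the channel that receives a model in $\mathcal M$ and outputs one of its covariates uniformly at random. Theorems 1 and 2(a) give the following result at once.

**Corollary 1** *For $\Lambda=0$, $r>3p/2$ and every pool $\mathcal M$,*
$$\Big(1-\frac{3p}{2r}\Big)e^{-\mathrm{Cap}(\mathcal M)}\le\inf_{n,X}\ \max_{|\Gamma|=r}\ \min_{S\in\mathcal M}\operatorname{eff}_S(\Gamma)\le\frac{e^{-\mathrm{Cap}(\mathcal M)}}{1-p/r}.$$

## 4 Rounding and the Subdata Size

A particular data set may allow much higher efficiencies than the worst case. Each $\operatorname{eff}_S(w)$ is concave in $w$, so one can look for the best compromise among approximate designs, for example by maximizing $\min_{S\in\mathcal M}\operatorname{eff}_S(w)$. The weights must then be converted into rows without harming any candidate.

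Our procedure first adds weight of total size at most $2Kp$, which creates a reserve $Q$ of information. It then rounds the weights so that the error is small relative to this reserve.

**Algorithm 2: Rounding with a Reserve**

**Input:** $w\in[0,1]^n$ with $M(w)$ nonsingular, and a parameter $K$. Let $\mathcal F=\{i:0<w_i<1\}$ and $\mathcal V=\operatorname{span}\{x_i:i\in\mathcal F\}$.

1. For $i\in\mathcal F$, set $\underline\alpha_i=\min\{1-w_i,\ Kw_i\,x_i^{\mathrm T}M(w)^{-1}x_i\}$.
2. With $Q(\alpha)=\sum_{i\in\mathcal F}\alpha_ix_ix_i^{\mathrm T}$, maximize the concave function
$$\log\det\{Q(\alpha)|_{\mathcal V}\}-K^{-1}\sum_{i\in\mathcal F}\alpha_i\quad\text{subject to}\quad\underline\alpha_i\le\alpha_i\le1-w_i.$$
Set $\alpha_i=0$ outside $\mathcal F$, and put $u=w+\alpha$, $Q=Q(\alpha)$ and $N=M(u)=M(w)+Q$.
3. For each $i$ with $0<u_i<1$, set $z_i=(Q^+)^{1/2}x_i$, $v_i=N^{-1/2}x_i$, and
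$$b_i=Kz_iz_i^{\mathrm T},\qquad A_i=\begin{pmatrix}0&v_iz_i^{\mathrm T}\\ z_iv_i^{\mathrm T}&0\end{pmatrix}.$$
4. Round these $u_i$ to $\delta_i\in\{0,1\}$ by the procedure of Lemma 1 in the Appendix, regarding $b_i$ as a vector. Set $\delta_i=u_i$ for the other rows, and output $\Gamma=\{i:\delta_i=1\}$.

Step 4 makes an expected $O(\log n)$ calls to the Gram–Schmidt walk of Bansal et al. (2019). Discrepancy methods were previously used by Lau et al. (2024) to preserve a prescribed list of quadratic forms of a graph Laplacian. Here there are exponentially many determinants to preserve, and the rows are arbitrary.

**Theorem 3** *There is an absolute constant $C_0\ge1$ with the following property. If $K\ge C_0L$, then Algorithm 2 returns a set with $|\Gamma|\le\sum_iw_i+3Kp$. With probability at least $1-1/(7p^3)$, all models $S$ satisfy*
$$\log\det M(\Gamma)_S\ge\log\det M(w)_S-\frac{C_0L}{K}\Big\lfloor\frac{C_0|S|L}{K^2}\Big\rfloor. \tag{3}$$

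Ignoring logarithms, (3) says that only a fraction $K^{-2}$ of the directions in any model can cause a loss, and each costs about $1/K$. Paying for the reserve from a fixed budget costs a further $Kp/r$. Balancing $K^{-3}$ against $Kp/r$ gives $(p/r)^{3/4}$. Our main theorem states that this balance is the true one.

**Theorem 4** *Let $1\le s\le p$.*

*(a) There is an absolute constant $C$ such that, for every $X$, $\Lambda$ and approximate design $w$, some subdata set $\Gamma$ of size $r$ satisfies*
$$\operatorname{eff}_S(\Gamma)\ge\Big[1-C\min\Big\{(\sqrt{sL}+L)\frac pr,\ \Big(\frac{pL}{r}\Big)^{3/4}\Big\}\Big]\operatorname{eff}_S(w)\qquad\text{for all }|S|\le s.$$

*(b) Let $\Lambda=0$, $s\ge2^{11}$ and $r\ge2^{16}p$. There are a matrix $X$ of rank $p$ and an approximate design $w$ with $\operatorname{eff}_S(w)\ge1/2$ for every model $S$, whereas*
$$\max_{|\Gamma|=r}\ \min_{|S|\le s}\operatorname{eff}_S(\Gamma)\le\frac12\Big[1-\frac1{1000}\min\Big\{\sqrt s\,\frac pr,\ \Big(\frac pr\Big)^{3/4}\Big\}\Big].$$

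Consequently, a relative loss of at most $\epsilon$ can always be achieved once $r$ exceeds a constant multiple of $L$ times
$$\frac p\epsilon\min\{\sqrt s,\ \epsilon^{-1/3}\}. \tag{4}$$
For $s\ge2^{11}$ and sufficiently small $\epsilon$, a constant multiple of (4) is necessary in the worst case. Part (b) shows that it is necessary even if only the maximin efficiency is to be preserved. Part (a) improves on the spectral rounding loss $\sqrt{p/r}$ as soon as $r/p$ exceeds a constant multiple of $L^3$.

## 5 Examples

The following standard observation identifies the best input for Algorithm 1. Suppose that $q=\sum_S\pi_SU_S$ for a distribution $\pi$ on $\mathcal M$, and that $G_S(q)$ is the same for all $S\in\mathcal M$. Then this common value is $e^{-\mathrm{Cap}(\mathcal M)}$, because every $q'$ satisfies
$$\sum_S\pi_S\mathrm{KL}(U_S\|q')=\sum_S\pi_S\mathrm{KL}(U_S\|q)+\mathrm{KL}(q\|q').$$

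### 5.1 Nested Models

Let $\mathcal M=\{[1],\dots,[p]\}$. With $0^0=1$, take
$$q_k=\frac1{Z_p}\frac{(k-1)^{k-1}}{k^k},\qquad Z_p=\sum_{k=1}^p\frac{(k-1)^{k-1}}{k^k}=\frac{\log p}{e}+O(1).$$
Weights of this type are familiar from proofs of Carleman's inequality. The products telescope, so $G_{[k]}(q)=1/Z_p$ for all $k$. Since $q$ is decreasing, it is the mixture of the $U_{[k]}$ with weights $k(q_k-q_{k+1})$, where $q_{p+1}=0$.

Hence $e^{-\mathrm{Cap}(\mathcal M)}=1/Z_p$, which is about $0.585$ for seven covariates. By comparison, on the data of Theorem 2(a) the D-optimal approximate design of the widest model has efficiency $1/7$ in the smallest model.

### 5.2 Forced Effects

Suppose that $k\ge0$ covariates are in every model, together with any $l\ge1$ of the remaining $p-k$. The uniform $\pi$ satisfies the condition above, and
$$e^{-\mathrm{Cap}(\mathcal M)}=\Big(\frac l{p-k}\Big)^{l/(k+l)}.$$
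For $k=0$ this is the classical value $l/p$. When $k$ is much larger than $l\log p$, it is close to one, although the pool may be very large.

## 6 Conclusion and remarks

We have quantified two costs of choosing subdata before the model. The worst-case cost of not knowing the model is governed by the capacity of the pool, and an exchange rule based on nested leverage scores attains it. The worst-case cost of using whole rows instead of weights, over all submodels, has order $(p/r)^{3/4}$ up to a logarithmic factor when $r/p$ is large and $r\le p^3$.

Several questions remain. The two parts of Theorem 4 differ by logarithmic factors. The matrix in part (b) is highly collinear, and well-conditioned data may allow a smaller size. We have not bounded the number of iterations of Algorithm 1. Finally, our results concern information matrices of subdata chosen without the responses. Sequential rules, and the selection probability of a particular procedure such as BIC, require separate study.

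## Appendix

### A Technical details

**Proof of Theorem 1.** Let $F(\Gamma)=\sum_kc_k\log\det M(\Gamma)_{[k]}$, and note that $c_k\ge0$ and $c_p>0$. Adding row $i$ and deleting row $i'$ multiplies the $k$th determinant by
$$(1+h_{ik})(1-h_{i'k})+\big(x_{i,[k]}^{\mathrm T}\{M(\Gamma)_{[k]}\}^{-1}x_{i',[k]}\big)^2 .$$
Each exchange therefore preserves nonsingularity and increases $F$ by at least $g_i-\ell_{i'}>0$. Hence the algorithm terminates.

At termination, write $M(\Gamma)=RR^{\mathrm T}$ with $R$ lower triangular. Put $\tilde x_i=R^{-1}x_i$ and $\tilde\Lambda=R^{-1}\Lambda R^{-\mathrm T}$. Then
$$h_{ik}=\sum_{j\le k}\tilde x_{ij}^2,\qquad \sum_{i\in\Gamma}\tilde x_{ij}^2=1-\tilde\Lambda_{jj},\qquad \Psi_i:=\sum_kc_kh_{ik}=\sum_ja_j\tilde x_{ij}^2 .$$
Let $t=\min_{i\in\Gamma}\ell_i$. It is finite because $\sum_{i\in\Gamma}h_{ip}\le p<r$.

We have $h_{ik}\le h_{ip}$, $\log(1+h)\ge h/(1+h/2)$ and $-\log(1-h)\le h/(1-h)$. With the stopping rule, these give
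$$\Psi_i-\tfrac t2h_{ip}\le t\quad(i\notin\Gamma),\qquad \Psi_i+th_{ip}\ge t\quad(i\in\Gamma). \tag{A.1}$$
The second inequality is trivial when $h_{ip}=1$. Summing it over $\Gamma$ and using $\sum_ja_j=r-p$ gives $r-p+tp\ge tr$, so $t\le1$.

Let $r_j=a_j-1/2=(r-3p/2)q_j$. Since $t\le1$, every row satisfies $\sum_jr_j\tilde x_{ij}^2\le\Psi_i-th_{ip}/2$. If $|A|=r$, then $|A\setminus\Gamma|=|\Gamma\setminus A|$, and (A.1) yields
$$\sum_{i\in A}\sum_jr_j\tilde x_{ij}^2\le\sum_{i\in\Gamma}(\Psi_i+th_{ip})=\sum_j(a_j+t)(1-\tilde\Lambda_{jj}).$$
Thus $\tilde M=R^{-1}M(A)R^{-\mathrm T}$ satisfies
$$\sum_jr_j\tilde M_{jj}\le\sum_j(a_j+t)\le r. \tag{A.2}$$

Now let $S=\{j_1<\dots<j_s\}$. We may assume $r_{j_s}>0$, since otherwise both claims are trivial. Row $j_l$ of $R$ is supported on $[j_l]$. Orthonormalize these rows in increasing order to obtain the columns of a matrix $U$. Its $l$th column is supported on $[j_l]$, and
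$$\det M(A)_S/\det M(\Gamma)_S=\det(U^{\mathrm T}\tilde MU).$$

Restrict to the first $j_s$ coordinates, and set $D=\operatorname{diag}(r_1,\dots,r_{j_s})$, $P=D^{1/2}\tilde MD^{1/2}$ and $V=D^{-1/2}U$. By (A.2), $\operatorname{tr}P\le r$. By the arithmetic–geometric mean inequality, the compression of $P$ to the column space of $V$ has determinant at most $(r/s)^s$. Since the $r_j$ are nonincreasing, the $l$th column of $V$ has squared norm at most $1/r_{j_l}$. Hadamard's inequality now gives
$$\det(U^{\mathrm T}\tilde MU)=\det(V^{\mathrm T}PV)\le(r/s)^s\det(V^{\mathrm T}V)\le(r/s)^s\prod_{j\in S}r_j^{-1}.$$
This proves (1).

If $\gamma$ is supported on $S$, then $R^{\mathrm T}\gamma$ is supported on $[j_s]$. By (A.2),
$$\gamma^{\mathrm T}M(A)\gamma\le\|R^{\mathrm T}\gamma\|^2\sum_{j\le j_s}\tilde M_{jj}\le\frac r{r_{j_s}}\,\gamma^{\mathrm T}M(\Gamma)\gamma,$$
which proves (2). □

**Proof of Theorem 2.** Hadamard's inequality gives
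$$\phi_S(M(\Gamma))\le G_S(q)\operatorname{tr}M(\Gamma)/|S|.$$
In (a), the trace equals $r$. The oracle can take $\lfloor r/|S|\rfloor\ge(r-p)/|S|$ copies of each coordinate vector indexed by $S$, and the claim follows.

In (b), divide all rows by $\sqrt{2\log n}$, which leaves the efficiencies unchanged. The largest row norm tends to one in probability, so the trace is at most $r+o_P(1)$, uniformly in $\Gamma$. The $r$ rows with the largest $j$th entries converge in probability to the $j$th coordinate vector. The oracle value is therefore at least $(r-p)/|S|-o_P(1)$. □

The proof of Theorem 3 uses three published results. A random vector $Y$ is called $\tau$-subgaussian if $Ee^{\langle\theta,Y\rangle}\le e^{\tau^2\|\theta\|^2/2}$ for all $\theta$.

- **(F1)** Given vectors $f_i$ of norm at most one, the Gram–Schmidt walk produces in polynomial time random signs $\xi_i$ such that $\sum_i\xi_if_i$ is $\sqrt{40}$-subgaussian (Bansal et al., 2019).
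- **(F2)** If $Y$ is $\tau$-subgaussian and $g$ is standard normal, then $E\sup_{\theta\in\Theta}\langle\theta,Y\rangle\le C\tau E\sup_{\theta\in\Theta}\langle\theta,g\rangle$ for every bounded set $\Theta$, with $C$ absolute. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).
- **(F3)** For symmetric $d\times d$ matrices $B_i$ and independent standard normal $g_i$, we have $E\|\sum_ig_iB_i\|\le\{2\log(2d)\,\|\sum_iB_i^2\|\}^{1/2}$ (Tropp, 2015, Theorem 4.1.1).

The next lemma combines them with the digit-by-digit rounding of Lovász et al. (1986). Appending coordinate vectors to the input of the walk is a device of Harshaw et al. (2024).

**Lemma 1** *There is an absolute constant $C_1\ge2$ with the following property. Let $K\ge C_1L$ and $u\in[0,1]^n$, and let $b_i$ be vectors with $\|b_i\|\le1$. Let $A_i$ be symmetric $2p\times2p$ matrices with $\|A_i\|\le1/K$ and $\|\sum_iu_iA_i^2\|\le2/K$. Then one can generate a random $\delta\in\{0,1\}^n$ that always satisfies*
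$$\Big|\sum_i(\delta_i-u_i)\Big|\le C_1,\qquad\Big\|\sum_i(\delta_i-u_i)A_i\Big\|\le C_1\sqrt{L/K}, \tag{A.3}$$
*and such that, for every fixed $\theta$ and $t>0$,*
$$P\Big(\Big|\sum_i(\delta_i-u_i)\langle b_i,\theta\rangle\Big|>t\|\theta\|\Big)\le2e^{-t^2/C_1}. \tag{A.4}$$

**Proof of Lemma 1.** Put $B_i=\operatorname{diag}(A_i,KA_i^2)$. Then $\|B_i\|\le1/K$ and $B_i^2\preceq\operatorname{diag}(A_i^2,A_i^2)$.

Let $k_0=\lceil\log_2n\rceil$, and round $u$ upward to a vector $u^{(k_0)}$ of multiples of $2^{-k_0}$. The sum of the changes is at most one. We construct vectors $u^{(k)}\in[0,1]^n$ of multiples of $2^{-k}$, for $k=k_0,\dots,0$, while maintaining
$$\Big\|\sum_i(u^{(k)}_i-u_i)B_i\Big\|\le1. \tag{A.5}$$
This holds for $k=k_0$.

Given $u^{(k)}$ with $k\ge1$, let $O$ be the set of $i$ for which $2^ku_i^{(k)}$ is odd. The second diagonal block of (A.5) gives $\|\sum_iu_i^{(k)}A_i^2\|\le3/K$. Since $u_i^{(k)}\ge2^{-k}$ on $O$, it follows that $\|\sum_{i\in O}B_i^2\|\le3\cdot2^k/K$.

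Apply (F1) to the vectors $(e_i,b_i,1)/\sqrt3$, $i\in O$, where $e_i$ is the $i$th coordinate vector. Each of $\xi$, $\sum\xi_ib_i$ and $\sum\xi_i$ is then $\sqrt{120}$-subgaussian. The operator norm of $\sum\xi_iB_i$ is a supremum of linear functions of $\xi$. By (F2), (F3) and Markov's inequality, there is an absolute constant $C_2$ such that
$$\Big|\sum_{i\in O}\xi_i\Big|\le C_2\quad\text{and}\quad\Big\|\sum_{i\in O}\xi_iB_i\Big\|\le C_2\sqrt{2^kL/K}$$
hold together with probability at least $1/2$. Repeat the walk until they do. Set $u_i^{(k-1)}=u_i^{(k)}+2^{-k}\xi_i$ on $O$, and leave the other entries unchanged.

Summing the changes made so far gives
$$\Big\|\sum_i(u_i^{(k-1)}-u_i)B_i\Big\|\le\frac1K+C_2\sqrt{\frac LK}\sum_{l\ge1}2^{-l/2}\le\frac1K+3C_2\sqrt{\frac LK}.$$
This is at most one when $C_1$ is large, so (A.5) is maintained. Take $\delta=u^{(0)}$. The last display and the bound $|\sum_i(\delta_i-u_i)|\le1+C_2$ give (A.3).

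Conditioning on an event of probability at least $1/2$ at most doubles absolute moments. At each level, given the past, the accepted signs therefore satisfy
$$\Big(E\Big|\sum_{i\in O}\xi_i\langle b_i,\theta\rangle\Big|^m\Big)^{1/m}\le C_3\sqrt m\,\|\theta\|\qquad(m\ge1),$$
with $C_3$ absolute. Minkowski's inequality, with weights $2^{-k}$, bounds the $L^m$ norm of $\sum_i(\delta_i-u_i)\langle b_i,\theta\rangle$ by $(1+C_3)\sqrt m\,\|\theta\|$. This moment growth implies (A.4) for large $C_1$ (Vershynin, 2018, Proposition 2.5.2). □

**Proof of Theorem 3.** Take $C_0=\max\{64C_1,4C_1^2\}$, and put $\eta=C_1\sqrt{L/K}\le1/2$.

*Step 1: the reserve.* The $i$th partial derivative of the objective in Algorithm 2 is $x_i^{\mathrm T}Q^+x_i-1/K$. At the maximum it is nonnegative if $\alpha_i>\underline\alpha_i$, and nonpositive if $\alpha_i<1-w_i$. Write $h_i=x_i^{\mathrm T}M(w)^{-1}x_i$. Then
$$\sum_i\alpha_i\le K\sum_iw_ih_i+K\sum_i\alpha_ix_i^{\mathrm T}Q^+x_i\le2Kp .$$

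Consider a row with $0<u_i<1$. It has $\alpha_i<1-w_i$, so $\|z_i\|^2\le1/K$ and $\alpha_i\ge\underline\alpha_i=Kw_ih_i$. Since $N\succeq M(w)$, $N\succeq Q$ and $x_i$ lies in the range of $Q$, we also have $\|v_i\|^2\le\min\{h_i,1/K\}$. Therefore
$$u_i\|v_i\|^2\le w_ih_i+\alpha_i/K\le2\alpha_i/K.$$
Summing over these rows gives
$$\sum u_i\|z_i\|^2v_iv_i^{\mathrm T}\preceq\frac1KI_p,\qquad\sum u_i\|v_i\|^2z_iz_i^{\mathrm T}\preceq\frac2K\sum\alpha_iz_iz_i^{\mathrm T}\preceq\frac2KI_p .$$
These are the two blocks of the block diagonal matrix $\sum u_iA_i^2$. Also $\|A_i\|\le1/K$ and $\|b_i\|_F\le1$. Lemma 1 applies, and
$$|\Gamma|\le\sum_iw_i+2Kp+C_1\le\sum_iw_i+3Kp.$$

Let $Z=\sum(\delta_i-u_i)z_iz_i^{\mathrm T}$. Since $x_i=Q^{1/2}z_i$ for the rounded rows, the rounding error is
$$\Xi=M(\Gamma)-N=Q^{1/2}ZQ^{1/2}.$$
Moreover, $N^{-1/2}\Xi=\{\sum(\delta_i-u_i)v_iz_i^{\mathrm T}\}Q^{1/2}$. Hence (A.3) gives
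$$\|N^{-1/2}\Xi\gamma\|\le\eta\|Q^{1/2}\gamma\|\qquad\text{for all }\gamma\in\mathbb R^p. \tag{A.6}$$

*Step 2: expansion in one model.* Fix $S$ with $|S|=s$. Choose a basis $U=(\gamma_1,\dots,\gamma_s)$ of the vectors supported on $S$ such that
$$U^{\mathrm T}NU=I_s,\qquad U^{\mathrm T}QU=\operatorname{diag}(\lambda_1,\dots,\lambda_s),\qquad1>\lambda_1\ge\dots\ge\lambda_s\ge0.$$
This basis does not depend on $\delta$. Put $J=U^{\mathrm T}\Xi U$ and $\Sigma=\sum_j\lambda_j$.

The columns of $N^{1/2}U$ are orthonormal. By (A.6), $\|J\|\le\eta$, and the $j$th column of $J$ has norm at most $\eta\sqrt{\lambda_j}$. Thus $\operatorname{tr}J^2\le\eta^2\Sigma\le\Sigma/4$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\log\frac{\det M(\Gamma)_S}{\det M(w)_S}=\log\det(I_s+J)-\sum_j\log(1-\lambda_j)\ge\operatorname{tr}J+\frac34\Sigma. \tag{A.7}$$

*Step 3: splitting the trace.* Let $k=\lfloor64C_1sL/K^2\rfloor$. We have $|J_{jj}|\le\eta\sqrt{\lambda_j}\le\lambda_j/4+\eta^2$. The first $\min\{k,s\}$ diagonal entries therefore sum to at least $-\Sigma/4-k\eta^2$.

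If $k<s$, the remaining entries sum to $\operatorname{tr}(Z\Theta)$, where
$$\Theta=\sum_{j>k}Q^{1/2}\gamma_j\gamma_j^{\mathrm T}Q^{1/2}.$$
The vectors $Q^{1/2}\gamma_j$ are orthogonal, with squared norms $\lambda_j$. Consequently,
$$\|\Theta\|_F^2=\sum_{j>k}\lambda_j^2\le\lambda_{k+1}\Sigma\le\frac{\Sigma^2}{k+1}.$$
As $KZ=\sum(\delta_i-u_i)b_i$, inequality (A.4) gives
$$P\{|\operatorname{tr}(Z\Theta)|>\Sigma/4\}\le2\exp\Big\{-\frac{K^2(k+1)}{16C_1}\Big\}\le2(2p)^{-4s}.$$

There are at most $p^s$ models of size $s$. The total failure probability is thus at most $2\sum_{s\ge1}(16p^3)^{-s}\le1/(7p^3)$. Outside the failure event, the right side of (A.7) is at least $-k\eta^2$ for every $S$. This implies (3). □

**Proof of Theorem 4(a).** We may assume that $M(w)$ is nonsingular. Otherwise, mix $w$ with the constant design $r/n$, let the mixing proportion tend to zero, and use the fact that there are finitely many subdata sets.

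Let $K\ge C_0L$ and $\vartheta=3Kp/r$. If $\vartheta<1$, apply Theorem 3 to $(1-\vartheta)w$. The resulting set has at most $r$ rows, and we enlarge it to size $r$. Since $M((1-\vartheta)w)\succeq(1-\vartheta)M(w)$, the relative loss in model $S$ is at most
$$\frac{3Kp}{r}+\frac{C_0L}{K|S|}\Big\lfloor\frac{C_0|S|L}{K^2}\Big\rfloor .$$
This bound is trivial if $\vartheta\ge1$.

With $K=C_0(\sqrt{sL}+L)$, the second term vanishes for $|S|\le s$, which gives the first bound. The second bound is trivial if $r<pL$. Otherwise take $K=C_0L\{r/(pL)\}^{1/4}$. Both terms are then at most a constant multiple of $(pL/r)^{3/4}$. □

**Proof of Theorem 4(b).** We build a data set of which no half keeps nearly half of the information in all models.

*Step 1: construction.* Set
$$d=\big\lfloor\min\{s/8,\sqrt{r/p}\}\big\rfloor,\qquad B=\Big\lfloor\frac p{4d}\Big\rfloor,\qquad n_0=\Big\lfloor\frac{r/B-d^2/2}{2d-1}\Big\rfloor,\qquad\epsilon=\frac{\sqrt d\,p}{120\,r}.$$
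The assumptions give $d\ge256$, $B\ge2$ and $4d^3\le r/B\le8dr/p$. In particular, $n_0\ge d^2$ and $\epsilon\le1/(120d^{3/2})$.

The matrix is block diagonal with $B$ identical blocks, and any remaining columns are zero. A block has $4d$ columns, labeled $(j,+)$ and $(j,-)$ for $j\in[2d]$. It has two kinds of rows, whose unspecified entries are zero.

- *Weak rows.* For each pair $a\le d<b\le2d$, one row has entry $1$ in columns $(a,+)$ and $(b,+)$, and entry $-1$ in columns $(a,-)$ and $(b,-)$.
- *Strong rows.* For each $j<2d$, there are $2n_0$ copies of the row with entry $H$ in both columns $(j,\pm)$ and entry $-H$ in both columns $(2d,\pm)$. The number $H$ will be large.

Half the number of rows in a block is $r_0=d^2/2+(2d-1)n_0$, and $r/B-2d<r_0\le r/B$. Hence $r\le n\le2r$, and $w\equiv1/2$ is an approximate design.

Since $B\ge2$, all rows of one block fit within the budget $r$. For a model contained in one block, the oracle value is therefore $\phi_S(X^{\mathrm T}X)=2\phi_S(M(w))$.

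*Step 2: limiting efficiencies.* Fix $\Gamma$ of size $r$, and choose a block in which it has at most $r/B$ rows. In this block, suppose that $\Gamma$ contains $n_j$ strong rows of type $j$ and $d^2/2+\Delta$ weak rows. Then
$$\Delta+\sum_{j<2d}(n_j-n_0)\le2d. \tag{A.8}$$
Write $\rho_S=\lim_{H\to\infty}2\operatorname{eff}_S(\Gamma)$. For the singleton $S=\{(j,+)\}$ with $j<2d$, we have $\rho_S=n_j/n_0$.

For $\zeta\in\{\pm1\}^{2d}$, consider the model $S_\zeta=\{(j,\zeta_j):j\in[2d]\}$, which has size $2d\le s$. At a coefficient vector $\gamma$, a strong row takes the value $H(\gamma_j-\gamma_{2d})$, and a weak row takes the value $\zeta_a\gamma_a+\zeta_b\gamma_b$.

Pass to the coordinates $\gamma_j-\gamma_{2d}$ $(j<2d)$ and $\gamma_{2d}$, a change with determinant one. The strong rows then contribute $\operatorname{diag}(H^2n_1,\dots,H^2n_{2d-1},0)$ to the information matrix. The last diagonal entry of the information matrix is
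$$W_\Gamma=\sum_{(a,b)\text{ selected}}(\zeta_a+\zeta_b)^2.$$
So $\det M(\Gamma)_{S_\zeta}$ is a polynomial in $H^2$ of degree at most $2d-1$, and its coefficient of that degree is $W_\Gamma\prod_jn_j$.

The counterpart of $W_\Gamma$ for the design $w$ is $W_0=\frac12\sum_{a,b}(\zeta_a+\zeta_b)^2\le2d^2$. Whenever $W_0>0$,
$$\rho_{S_\zeta}^{2d}=\frac{W_\Gamma}{W_0}\prod_{j<2d}\frac{n_j}{n_0}. \tag{A.9}$$

*Step 3: some model has $\rho_S\le1-\epsilon$.* If $n_j\le(1-\epsilon)n_0$ for some $j$, a singleton suffices. Otherwise (A.8) and $d\ge256$ give
$$\Delta\le2d+\frac{\epsilon r}{B}\le\Big(\frac18+\frac1{15}\Big)d^{3/2}. \tag{A.10}$$

Let $\xi_{ab}=1$ if the weak row $(a,b)$ is selected, and $\xi_{ab}=-1$ otherwise. We choose $\zeta$ as in the Gale–Berlekamp switching game (Brown and Spencer, 1971). For independent random signs $\zeta_b$, Khintchine's inequality with the constant of Szarek (1976) gives $E|\sum_b\xi_{ab}\zeta_b|\ge\sqrt{d/2}$ for each $a$. Fix signs $\zeta_b$ for which the sum of these absolute values over $a$ is at least its mean, and give each $\zeta_a$ the sign opposite to $\sum_b\xi_{ab}\zeta_b$. Then
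$$W_\Gamma-W_0=\sum_{a,b}\xi_{ab}(1+\zeta_a\zeta_b)\le2\Delta-\frac{d^{3/2}}{\sqrt2}<0.$$
It follows that $W_0>0$ and $W_\Gamma/W_0\le1+\Delta/d^2-1/\sqrt{8d}$.

Use $\log x\le x-1$ in (A.9), followed by (A.8), the bound $n_0\ge d^2$ and (A.10). This gives
$$\begin{aligned}2d\log\rho_{S_\zeta}&\le\frac{2d-\Delta}{n_0}+\frac\Delta{d^2}-\frac1{\sqrt{8d}}\le\frac2d+\frac{\max\{\Delta,0\}}{d^2}-\frac1{\sqrt{8d}}\\&\le\Big(\frac18+\frac18+\frac1{15}-\frac1{\sqrt8}\Big)\frac1{\sqrt d}\le-\frac1{30\sqrt d}.\end{aligned}$$
Hence $\rho_{S_\zeta}\le e^{-2\epsilon}\le1-\epsilon$.

*Step 4: a matrix of full rank.* There are finitely many subdata sets. For one sufficiently large $H$, each of them therefore has a model of size at most $s$, with positive oracle value, in which $\operatorname{eff}_S(\Gamma)<(1-\epsilon/2)/2$. By continuity, these strict inequalities survive a small perturbation of $X$ to rank $p$.

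After the perturbation we still have $M(w)=X^{\mathrm T}X/2$, so $\operatorname{eff}_S(w)\ge1/2$ for all $S$. Finally, $d\ge\min\{s,\sqrt{r/p}\}/16$, so
$$\frac\epsilon2\ge\frac1{960}\min\Big\{\sqrt s\,\frac pr,\ \Big(\frac pr\Big)^{3/4}\Big\}.\qquad\square$$
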